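# The Price of Monotonicity in Hypotheses Selection with Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program of Bergkvist, Damaschke and Lüthi selects a subset of $n$ hypotheses with the smallest worst-case expected weight, subject to an error bound for each possible target. Its solutions need not be monotone: relaxing the bounds can bring back a discarded hypothesis. We determine the worst-case cost of forbidding this behaviour. For individual error bounds, some monotone rule always stays within a factor $\sqrt{2n}$ of the optimal selected weight. This is asymptotically exact, including the constant, even if the rule may exceed all error bounds by any fixed factor. If the hypotheses form $g$ classes with one error bound each, the worst-case factor is $\Theta\big(\sqrt{g\log(1+\min\{g,n/g\})}\big)$. If the discarded weight is measured instead, the worst-case factor is exactly $n-1$, already for two classes. The upper bounds on the selected weight are existence results, and we leave open whether such rules can be computed efficiently.

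**Keywords:** probabilistic inference, error probability, linear programming, nested confidence sets, $p$-values

## 1. Introduction

One of $n$ hypotheses $H_j$, the *target*, produces one of $m$ observations $O_k$, with known probabilities $p_{kj}=P(O_k\mid H_j)$. After seeing $O_k$ we select some hypotheses for closer examination and discard the others. Bergkvist, Damaschke and Lüthi (2006) give a linear program that minimizes the expected selected weight under the worst target, while discarding a true $H_j$ with probability at most $\varepsilon_j$.

The $\varepsilon_j$ are meant to be tuned by the user, who will expect that allowing more errors can only shrink the selection. Bergkvist et al. show by a $2\times3$ example that optimal strategies can violate this expectation. They also work through a protein torsion angle instance in which individual bounds are adjusted and the program is solved again after each change.

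It would be more convenient to compute one $p$-value for each hypothesis and observation, and to let every user apply their own thresholds. The selection would then be monotone. A small counterexample leaves open the possibility that this improvement costs very little. We show that it can be expensive, and we determine by how much.

- With individual error bounds, there is always a monotone rule whose selected weight is at most $\sqrt{2n}$ times the optimum, for all error vectors simultaneously (Section 3).

- Some instances force a factor $(1-o(1))\sqrt{2n}$. This remains true if all error bounds are small and the monotone rule may exceed them by any fixed factor (Section 4).

- A user may have only $g$ parameters, for instance one error bound for each class of diseases. The worst-case factor is then $\Theta\big(\sqrt{g\log(1+\min\{g,n/g\})}\big)$. Thus $g$ large classes are worse than $g$ single hypotheses by a factor of order $\sqrt{\log g}$. The lower bound needs only unit weights and error bounds between, say, 2.5% and 5% (Sections 3 and 5).

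- For the discarded weight, called exclusiveness by Bergkvist et al., the worst-case factor is exactly $n-1$ for every $g\ge2$ (Section 6).

In statistics, the optimal strategies are known as minimax expected size confidence sets. Bryan et al. (2007) and Schafer and Stark (2009) compute them for a fixed confidence level. Failures of nestedness in particular confidence intervals are also well known, see Thulin and Zwanzig (2017). If the prior distribution of the target is known, monotonicity costs nothing. This follows from the knapsack strategies of Bergkvist et al. (2006, Proposition 4), and it also appears in Sadinle et al. (2019, Theorem 6). We know of no earlier bounds on its cost in the minimax problem with several error parameters.

The closest quantitative results concern oblivious routing, where each commodity is routed without regard to the other demands. In directed networks with $N$ nodes, Azar et al. (2004) prove a loss of $\Omega(\sqrt N)$, which Ene et al. (2016) raise to $\Omega(N)$. Hajiaghayi et al. (2007) achieve $O(\sqrt k\,N^{1/4}\log N)$ for $k$ commodities. Our Example 1 and the averaging step in our lower bounds adapt the idea of Azar et al. However, a flow scales linearly with its demand, whereas the options for a hypothesis change with its error bound. Both of our main constructions exploit this difference.

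## 2. Monotone Selection Rules

An *instance* consists of a nonnegative matrix $P=(p_{kj})$ with column sums 1, weights $w_j>0$, and a partition of the hypotheses into classes $C_1,\dots,C_g$. Individual error bounds correspond to classes of one element.

A *strategy* is a matrix $X\in[0,1]^{m\times n}$, where $x_{kj}$ is the probability of discarding $H_j$ on $O_k$. It is *feasible* for $\varepsilon\in[0,1]^g$ if
$$\sum_k p_{kj}x_{kj}\le\varepsilon_c\qquad\text{for all }c\text{ and all }j\in C_c. \tag{1}$$
We also describe a strategy by its selection probabilities $y_{kj}=1-x_{kj}$. Its *size* is
$$S(Y)=\max_i\sum_k p_{ki}\sum_j w_jy_{kj},$$
and its *exclusiveness* is $\sum_jw_j-S(Y)=\min_i\sum_kp_{ki}\sum_jw_jx_{kj}$. Let $s(\varepsilon)$ be the smallest size and $u(\varepsilon)$ the largest exclusiveness of a feasible strategy. The same strategies attain both optima.

**Definition 1** *A* monotone rule *assigns to each $\varepsilon\in[0,1]^g$ a feasible strategy $X(\varepsilon)$, such that $\varepsilon\le\varepsilon'$ implies $X(\varepsilon)\le X(\varepsilon')$. The* price of monotonicity *of an instance is the infimum of all $\rho$ for which some monotone rule has size at most $\rho\,s(\varepsilon)$ at every $\varepsilon$. For $1\le g\le n$, let $\rho(n,g)$ be the supremum of this price over all instances with at most $n$ hypotheses and at most $g$ classes.*

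**Comments:**

(1) Inequalities, maxima and suprema of vectors and matrices are taken entrywise. We apply $S$ to arbitrary nonnegative matrices. On these it is nondecreasing, subadditive and positively homogeneous.

(2) The number of observations is unrestricted in Definition 1. Our lower bounds on $\rho$ use $m=n$.

(3) We also consider rules defined only on a box $[a,b]^g$. A lower bound for such rules holds for rules on $[0,1]^g$ as well.

Call a rule *local* if the columns of class $C_c$ depend only on $\varepsilon_c$.

**Proposition 2** *For every monotone rule $X$ on $[a,b]^g$ there is a local monotone rule $X'\ge X$. The same holds if $\varepsilon_c$ in (1) is replaced with $\lambda\varepsilon_c$ for both rules.*

**Proof** Take the columns of $C_c$ in $X'(\varepsilon)$ from $X(b,\dots,b,\varepsilon_c,b,\dots,b)$. They satisfy the error constraints of $C_c$. By monotonicity of $X$, they are nondecreasing in $\varepsilon_c$ and dominate the corresponding columns of $X(\varepsilon)$. ∎

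A local monotone rule yields randomized $p$-values. Draw $\xi$ uniformly from $[0,1]$ and, on $O_k$, give $H_j$ the value $\inf\{z:x_{kj}(z)\ge\xi\}$, or 1 if this set is empty. Conversely, thresholding valid $p$-values gives a local monotone rule. Our lower bounds therefore apply to every method based on a fixed table of $p$-values. This includes the greedy knapsack strategies against any fixed prior.

## 3. Upper Bounds from a Game on Error Vectors

In this section we use *coverages* $\gamma_c=1-\varepsilon_c$ and write $f(\gamma)=s(\varepsilon)$. Let $f_c(z)$ be the value of $f$ when $\gamma_c=z$ and all other coverages are 0. The function $f$ is nondecreasing, and
$$\max_c f_c(\gamma_c)\le f(\gamma)\le\sum_c f_c(\gamma_c). \tag{2}$$
As the value of a parametric linear program, $f_c$ is continuous and convex, and $f_c(0)=0$. Hence the *slope* $\sigma_c(z)=f_c(z)/z$ is continuous and nondecreasing on $(0,1]$. Moreover,
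$$\max_{j\in C_c}w_j\le\sigma_c(z)\le\sum_{j\in C_c}w_j. \tag{3}$$
For the left inequality, let $H_j$ itself be the target. For the right one, select each member of $C_c$ with probability $z$ on every observation.

A *$c$-matrix* is a matrix in $[0,1]^{m\times n}$ that vanishes outside the columns of $C_c$. It *covers* $z$ if $\sum_kp_{kj}y_{kj}\ge z$ for all $j\in C_c$. A *piece* is a class $c$ together with a nonempty interval $(\alpha,\beta]\subseteq(0,1]$. For $\kappa\ge1$, the piece is *$\kappa$-flat* if $\sigma_c(\beta)\le\kappa\sigma_c(z)$ throughout the interval. The *truncation* to $(\alpha,\beta]$ is the function
$$\phi(z)=\begin{cases}0&\text{if }z\le\alpha,\\ \min\{z,\beta\}&\text{if }z>\alpha.\end{cases}$$

**Proposition 3** *Given $K\ge1$ pieces that are $\kappa$-flat, there are nondecreasing maps $Y_c$ from $[0,1]$ to the $c$-matrices such that:*

*(a) $Y_c(0)=0$, and $Y_c(z)$ covers $z$ whenever $z$ lies in a given piece of class $c$;*

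*(b) $S\big(\sum_cY_c(\gamma_c)\big)\le\sqrt{2\kappa K}\,f(\gamma)$ for all $\gamma\in[0,1]^g$.*

In the proof, an adversary announces a distribution of coverage vectors, and each piece copies the optimal solution for a vector drawn from a reweighted version of it. Cheng et al. (2019) use a similar response to a mixed strategy in committee selection.

**Proof** *Reduction to a fixed distribution.* The families of nondecreasing maps with property (a) form a nonempty convex set $\mathcal Y$, which is compact in the topology of pointwise convergence. For $\gamma\ne0$, the function
$$\Phi_\gamma=S\Big(\sum_cY_c(\gamma_c)\Big)\Big/f(\gamma)$$
is continuous and convex on $\mathcal Y$. By compactness it suffices to obtain (b) for finitely many nonzero vectors $\gamma^l$. The minimax theorem (Sion, 1958) gives
$$\min_{\mathcal Y}\max_l\Phi_{\gamma^l}=\max_q\min_{\mathcal Y}\sum_lq_l\Phi_{\gamma^l},$$
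where $q$ ranges over probability vectors. So we fix $q$ and construct a family with $\sum_lq_l\Phi_{\gamma^l}\le\sqrt{2\kappa K}$.

Let $Y^l$ be an optimal selection matrix for $\gamma^l$, and put
$$\bar Y=\sum_l\frac{q_l}{f(\gamma^l)}\,Y^l,\qquad\tau=\sqrt{2\kappa/K}.$$
Then $S(\bar Y)\le1$. We write $Y^l|_c$ and $\bar Y|_c$ for these matrices with all columns outside $C_c$ set to zero.

*One piece.* Fix a piece $t$ with class $c$, interval $(\alpha,\beta]$ and truncation $\phi$. Let $\sigma=\sigma_c(\beta)$, and let $U$ be a $c$-matrix that covers $\beta$ and has size $\sigma\beta$. By flatness,
$$\sigma\phi(z)\le\kappa f_c(z)\qquad\text{for all }z\in[0,1]. \tag{4}$$
Define $\phi_l=\phi(\gamma^l_c)$ and $a_l=q_l\sigma\phi_l/f(\gamma^l)$. Starting at 0, place consecutive half-open intervals $I_l$ of lengths $a_l$ on the real line, in order of nonincreasing $\phi_l$.

Let $x\in[0,\tau]$. If $x\in I_l$, then $\phi_l>0$, and we put
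$$\theta(x)=\phi_l,\qquad A_x(z)=\frac{\min\{\phi(z),\phi_l\}}{\phi_l}\,Y^l|_c.$$
If $x$ lies beyond all the intervals, put $\theta(x)=0$ and $A_x(z)=0$. In both cases let
$$B_x(z)=\begin{cases}(\phi(z)/\beta)\,U&\text{if }\phi(z)>\theta(x),\\0&\text{otherwise.}\end{cases}$$
These are $c$-matrices, nondecreasing in $z$ and zero at $z=0$. If $\phi(z)\le\theta(x)$, then $A_x(z)$ covers $\phi(z)$, because $Y^l|_c$ covers $\gamma^l_c\ge\phi_l$. Otherwise $B_x(z)$ covers $\phi(z)$. Hence
$$Z_t(z)=\frac1\tau\int_0^\tau\max\{A_x(z),B_x(z)\}\,dx$$
is a $c$-matrix that covers $\phi(z)$ and is nondecreasing in $z$.

We bound the two contributions separately. By the choice of $a_l$ and by (4),
$$\frac1\tau\int_0^\tau A_x(z)\,dx\le\frac1\tau\sum_{l:\phi_l>0}a_l\frac{\phi(z)}{\phi_l}Y^l|_c\le\frac{\kappa f_c(z)}{\tau}\,\bar Y|_c. \tag{5}$$
All intervals $I_l$ with $\phi_l>\theta(x)$ lie to the left of $x$, so
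$$\sum_lq_l\frac{S(B_x(\gamma^l_c))}{f(\gamma^l)}=\sum_{l:\phi_l>\theta(x)}a_l\le x.$$
The average $\bar B_t(z)=\frac1\tau\int_0^\tau B_x(z)\,dx$ therefore satisfies
$$\sum_lq_l\frac{S(\bar B_t(\gamma^l_c))}{f(\gamma^l)}\le\frac\tau2. \tag{6}$$

*All pieces.* Let $Y_c$ be the maximum of the $Z_t$ over the pieces of class $c$, or 0 if there are none. This family belongs to $\mathcal Y$. The right-hand side of (5) is the same for all pieces of a class, so it is counted only once in the maximum:
$$Y_c(z)\le\frac{\kappa f_c(z)}{\tau}\,\bar Y|_c+\sum_{t\text{ of class }c}\bar B_t(z).$$
Put $z=\gamma^l_c$ and sum over $c$. Using (2), $S(\bar Y)\le1$ and (6), we obtain
$$\sum_lq_l\Phi_{\gamma^l}\le\frac\kappa\tau+\frac{K\tau}2=\sqrt{2\kappa K}.\qquad∎$$

From now on let $\Lambda=\log_2(1+\min\{g,n/g\})$.

**Theorem 4** *For all $1\le g\le n$ we have $\rho(n,g)\le\sqrt{2n}$ and $\rho(n,g)\le9\sqrt{g\Lambda}$.*

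**Proof** If the pieces of every class exhaust $(0,1]$, then $Y=\sum_cY_c(1-\varepsilon_c)$ defines a monotone rule. By (3), the interval $(0,1]$ is 1-flat for a class of one element. Proposition 3 thus gives the factor $\sqrt{2n}$ for individual bounds. Such a rule also serves every coarser partition.

For the second assertion, consider an interval on which $\sigma_c$ varies by a factor of at most $2^h$, with integer $h\ge1$. It splits into at most $h$ pieces that are 2-flat: starting from the right end, cut whenever the slope has halved. We use this in two ways.

First, by (3), at most $1+\log_2|C_c|$ pieces exhaust $(0,1]$ for class $c$. Concavity of the logarithm gives
$$K\le g+g\log_2(1+n/g)\le2g\log_2(1+n/g).$$
Hence $\rho(n,g)\le\sqrt{8g\log_2(1+n/g)}$.

Second, let $G=g+1$. For every integer $d$ consider the intervals
$$J_{c,d}=\{z:G^{d-1}<f_c(z)\le G^d\}.$$
On each of them the slope varies by a factor of at most $G$. For fixed $d$ they therefore split into at most $g\lceil\log_2G\rceil$ pieces that are 2-flat. Proposition 3 yields maps $Y^{(d)}_c$ with the factor $\rho_0=2\sqrt{g\lceil\log_2G\rceil}$. (If there are no pieces, take zero maps.) Let $\phi_{c,d}$ be the truncation to $J_{c,d}$, or 0 if that interval is empty, and put
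$$Y_c(z)=\sup_dY^{(d)}_c(\phi_{c,d}(z)).$$
This $c$-matrix is nondecreasing in $z$ and covers $z$, so we have a monotone rule. Its size at $\gamma$ is at most $\rho_0\sum_df(\gamma^{(d)})$, where $\gamma^{(d)}_c=\phi_{c,d}(\gamma_c)$.

For $\gamma\ne0$, choose $d_0$ with $G^{d_0-1}<f(\gamma)\le G^{d_0}$. By (2), the terms with $d>d_0$ vanish. The terms with $d=d_0$ and $d=d_0-1$ are each at most $f(\gamma)$, since $\gamma^{(d)}\le\gamma$. Again by (2), the remaining terms sum to at most
$$\sum_{d\le d_0-2}gG^d=G^{d_0-1}<f(\gamma).$$
Thus $\rho(n,g)\le3\rho_0\le9\sqrt{g\log_2(1+g)}$. The smaller of our two estimates is at most $9\sqrt{g\Lambda}$. ∎

## 4. Individual Error Bounds: The Constant Is Exact

Our lower bounds on $\rho$ use instances of the following form. There is a set of *points*. Each point $v$ has an observation $O_v$ and a *probe* hypothesis of weight $w_0\le1$, which produces $O_v$ with certainty. All other hypotheses are *ordinary* and have weight 1. An ordinary $H_j$ puts masses $p_{vj}$, with total $\mu_j$, on the observations $O_v$. Its remaining mass lies on a private observation that no other hypothesis produces.

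The *load* of a point is $\ell_v=\sum_{j\text{ ordinary}}y_{vj}$. We will use three facts.

(i) Every strategy has size at least $\max_v\ell_v$, since any probe may be the target.

(ii) If an ordinary $H_j$ has error probability at most $\varepsilon_j$, then
$$\sum_vp_{vj}y_{vj}\ge\mu_j-\varepsilon_j. \tag{7}$$

(iii) Any numbers $y_{vj}\in[0,1]$ satisfying (7) extend to a feasible strategy of size at most $\max\{1,w_0+\max_v\ell_v\}$. To obtain it, select the probe of $v$ on $O_v$ only, and select only the owner on each private observation. If the probes have error bound 1, we can discard them and omit the term $w_0$.

**Example 1** *Take $\nu$ points, and for each pair of points an ordinary hypothesis with mass $\eta/2$ on both, where $0<\eta\le1$. Let $\varepsilon^v$ give the bound $\eta/2$ to the pairs containing $v$, and $\eta$ to all other hypotheses. Selecting $\{v,v'\}$ on $O_{v'}$ satisfies (7) with all loads at most 1. A local rule, however, must place a total load of at least 1 on the two points of a pair without knowing which of them is $v$. On average over $v$, the load of $v$ under $\varepsilon^v$ is then at least $(\nu-1)/2\approx\sqrt{n/2}$.*

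This is half of the bound in Theorem 4. To close the gap we replace the pairs with large ranked blocks, so that each hypothesis is used at many different error bounds. We need the directed form of Wilson's decomposition theorem.

**Theorem 5 (Wilson, 1976; see also Lamken and Wilson, 2000)** *Let $F$ be a finite directed graph with $E\ge1$ arcs and no loops or repeated arcs. Opposite arcs are allowed. For all sufficiently large $\nu\equiv1\pmod E$, the $\nu(\nu-1)$ arcs of the complete directed graph on $\nu$ vertices can be partitioned into copies of $F$.*

**Theorem 6** *We have $\rho(n,n)=(1+o(1))\sqrt{2n}$. More strongly, fix $\eta\in(0,1]$ and $\lambda\ge1$. There are instances with at most $n$ hypotheses on which every monotone rule loses a factor of at least $(1-o(1))\sqrt{2n}$ against $s(\varepsilon)$, even if it is defined only for individual bounds $\varepsilon_j\le\eta$ and may have error probabilities $\lambda\varepsilon_j$. For $\eta=1$, unit weights suffice.*

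**Proof** The upper bound is Theorem 4. For the lower bound, fix an integer $h>2\lambda$. Let $F$ have $h$ vertices on each of the levels $1,\dots,h$. It has an arc $(v,v')$ whenever $v'\ne v$ and the level of $v'$ is at most that of $v$. Then
$$E=\sum_{r=1}^hh(rh-1)\le h^3(h+1)/2.$$
Take a decomposition on $\nu$ points into $b=\nu(\nu-1)/E$ copies of $F$, called *blocks*.

Put $\delta=1/(2h)$ and $w_0=1/h$. Each block becomes an ordinary hypothesis with mass $\eta\delta^r$ on each of its points of level $r$. Since $h\delta/(1-\delta)\le1$, its total mass on points is at most $\eta$, and its mass on the levels above $r$ is at most $\eta\delta^r$.

For a point $v$, define $\varepsilon^v$ as follows. A block containing $v$ on level $r$ gets the bound $2\eta\delta^r$. All other hypotheses get $\eta$.

*The optimum.* Select a block on $O_{v'}$ exactly when it contains the arc $(v,v')$. A block containing $v$ on level $r$ then loses only its mass at $v$ and on the higher levels. This is at most $2\eta\delta^r$, so (7) holds. For the other blocks (7) is trivial. Each arc lies in one block only, so all loads are at most 1. By (iii), $s(\varepsilon^v)\le1+1/h$. If $\eta=1$, we even get $s(\varepsilon^v)\le1$ with $w_0=1$.

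*Monotone rules.* By Proposition 2 we may assume that the rule is local. Fix a block $j$ and a level $r$. Under the $h$ vectors $\varepsilon^v$ with $v$ on this level, the block has the same error bound and hence the same column. This column has error probability at most $2\lambda\eta\delta^r$. Its entries $x_{vj}$ at these $h$ points therefore sum to at most $2\lambda$, and the $y_{vj}$ sum to at least $h-2\lambda$.

Let $\ell_v^*$ be the load of $v$ under $\varepsilon^v$. Summing over blocks and levels gives $\sum_v\ell_v^*\ge bh(h-2\lambda)$. By (i), the size at some $\varepsilon^v$ is at least
$$\frac{bh(h-2\lambda)}{\nu}=h(h-2\lambda)\sqrt{\frac{b(1-1/\nu)}{E}}\ \ge\ \frac{h-2\lambda}{h+1}\sqrt{2b(1-1/\nu)}.$$

Given $n$, choose the largest $\nu\equiv1\pmod E$ with $b+\nu\le n$. For fixed $h$ and $n\to\infty$ we have $b=(1-o(1))n$. The loss is thus at least
$$(1-o(1))\,\frac{h(h-2\lambda)}{(h+1)^2}\,\sqrt{2n}.$$
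Since $h$ can be arbitrarily large, the theorem follows. ∎

## 5. Error Classes: The Logarithm Is Necessary

One might hope that a class behaves like a single hypothesis, so that $O(\sqrt g)$ would be the true bound. This fails because the slope of a class can grow: as its error bound decreases, more and more of its members must be selected. The next construction has points on $R$ levels and a version of Example 1 for each of the $R^2$ pairs of levels. Pairs with the same difference share their error parameters, which saves a factor of order $R$ in the number of classes.

**Proposition 7** *Let $R\ge1$ be an integer, let $N$ be a positive multiple of $2^R$, and let $\eta\in(0,1]$. There is an instance with unit weights, at most $2RN^2$ classes and at most $2RN^2\cdot16^R$ hypotheses, on which every monotone rule for error bounds in $[\eta/2,\eta]$ loses a factor of at least $RN/10$ in size.*

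**Proof** *The instance.* Put $D=2^R$, $M=ND$ and $L=R2^R$, and write $[k]=\{1,\dots,k\}$. There are *row points* $(r,i)$ and, separately, *column points* $(r',i')$, with levels $r,r'\in[R]$ and indices $i,i'\in[M]$. For a point $v$ of level $r$, let $\pi_v=2^{-r}$. The probes have weight 1 and form one class.

For each integer $d$ with $|d|<R$, partition $[M]\times[M]$ into a grid of $N^2$ rectangles $Q=I\times J$ of *shape* $d$, meaning that
$$|I|=D2^{-d},\qquad|J|=D2^d.$$
Each rectangle defines a class. For each $r\in[R]$ with $r'=r+d\in[R]$, this class contains a *group* $T=(Q,r)$ of $L2^r$ ordinary hypotheses. The *support* of $T$ consists of the row points $(r,i)$ with $i\in I$ and the column points $(r',i')$ with $i'\in J$.

There are $R^2N^2$ groups and $(2R-1)N^2+1\le2RN^2$ classes. The number of hypotheses is at most
$$R^2N^2L2^R+2RM\le R^34^RN^2+2RN^2\le2RN^2\cdot16^R.$$

Define
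$$A_d=L(1+2^{-d}),\qquad e_{d,t}=\eta(1-1/A_d)^t\quad(t=0,\dots,R).$$
All $e_{d,t}$ lie in $[\eta/2,\eta]$, because $R/A_d\le1/2$. Each member of $T=(Q,r)$ has total mass $e_{d,r-1}$ on the support of $T$, distributed in proportion to the $\pi_v$.

*The constraint of a group.* The sum of the $\pi_v$ over the support of $T$ is $\Pi_T=D2^{-r}(1+2^{-d})$, so $|T|\,\Pi_T=DA_d$. Write $\ell_{v,T}=\sum_{j\in T}y_{vj}$. If the class of $T$ has the bound $e_{d,t}$, then summing (7) over $T$ gives
$$\sum_{v\in\operatorname{supp}T}\pi_v\ell_{v,T}\ \ge\ DA_d\big(1-(1-1/A_d)^{t-r+1}\big). \tag{8}$$
Conversely, any loads in $[0,|T|]$ that satisfy (8) can be shared equally among the members of $T$, and then (7) holds.

The right-hand side of (8) is nonpositive for $r>t$. It equals $D$ for $r=t$, and it is at most $D(t-r+1)$ for $r\le t$. For $r\le t$, either of the following choices makes the left-hand side equal to $D(t-r+1)$:

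- the *column option* puts load $(t-r+1)2^r$ on each column point of $T$;
- the *row option* puts load $(t-r+1)2^{r'}$ on each row point of $T$.

These loads are at most $R2^R\le|T|$, so both options are available.

*The error vectors.* Fix a point $v$. Each class has at most one group whose support contains $v$. If $(Q,t)$ is such a group and $Q$ has shape $d$, we call the class *active* and give it the bound $e_{d,t}$ in $\varepsilon^v$. All other classes get the bound $\eta$ and need no load.

*The optimum.* Suppose that $v=(t,i)$ is a row point. Use the column option for all groups $(Q,r)$ with $r\le t$ in active classes. Consider a column point $(r',i')$. For each $r\le t$, at most one group $(Q,r)$ loads it, because $Q$ must have shape $r'-r$ and contain $(i,i')$. Its load is therefore at most
$$\sum_{r\le t}(t-r+1)2^r\le4\cdot2^t.$$

Suppose instead that $v=(t',i')$ is a column point. An active class of shape $d$ has $t=t'-d$, so $t-r+1=t'-r'+1$. Use the row option for its groups with $r'\le t'$. For each $r'\le t'$, at most one group loads a given row point $(r,i)$, for the same reason as before. Each load is thus at most $4\cdot2^{t'}$. In both cases, (iii) yields
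$$s(\varepsilon^v)\le5/\pi_v. \tag{9}$$

*Monotone rules.* Again we may assume that the rule is local. Let $\ell_v^*$ be the load of $v$ under $\varepsilon^v$. A group $T=(Q,t)$ has the same bound $e_{d,t}$, and hence the same columns, under all $\varepsilon^v$ with $v$ in its support. These columns satisfy (8) with right-hand side $D$. Summing over all groups gives
$$\sum_v\pi_v\ell_v^*\ge DR^2N^2.$$
There are $2RND$ points, so some point has $\pi_v\ell_v^*\ge RN/2$. By (i) and (9), the rule loses a factor of at least $RN/10$ at $\varepsilon^v$. ∎

**Theorem 8** *For all $1\le g\le n$, with absolute implied constants,*
$$\rho(n,g)=\Theta\Big(\sqrt{g\log\big(1+\min\{g,n/g\}\big)}\Big).$$
*For every $\eta\in(0,1]$, the lower bound holds with unit weights and all error bounds in $[\eta/2,\eta]$.*

**Proof** The upper bound is Theorem 4. For $g<2^{20}$, the trivial lower bound 1 suffices. Otherwise let $\zeta=\min\{g,n/g\}$ and
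$$R=\max\{1,\lfloor\tfrac14\log_2\zeta\rfloor\}.$$
Then $16^R\le16\zeta$, $16^R\le g$, and $\Lambda\le1+4(R+1)\le9R$.

Let $N$ be the largest multiple of $2^R$ with $32RN^2\le g$. It is positive, because $32R4^R\le32\cdot8^R\le32g^{3/4}\le g$. Consequently $N\ge\frac12\sqrt{g/(32R)}$.

The instance of Proposition 7 has at most $g/16$ classes and at most $g\zeta\le n$ hypotheses. It forces a loss of
$$\frac{RN}{10}\ge\frac{\sqrt{gR}}{114}\ge\frac{\sqrt{g\Lambda}}{342}.\qquad∎$$

## 6. Exclusiveness

Size and exclusiveness have the same optimal strategies but different approximation ratios. Define $\rho^{\rm ex}(n,g)$ as in Definition 1, now requiring exclusiveness at least $u(\varepsilon)/\rho$ at every $\varepsilon$.

For one class, the standard doubling technique (see, for example, Chrobak et al., 2008) gives a constant. Take the supremum of fixed optimal strategies for the bound 0 and for all powers of two not exceeding $\varepsilon/2$. The errors sum to at most $\varepsilon$. The exclusiveness is at least $u(\varepsilon/4)\ge u(\varepsilon)/4$, since $u$ is nondecreasing and concave (Bergkvist et al., 2006, Proposition 7). In contrast, two classes are already as bad as $n$.

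**Theorem 9** *For all $2\le g\le n$ we have $\rho^{\rm ex}(n,g)=n-1$. The lower bound holds with unit weights and a strictly positive matrix $P$.*

**Proof** *Upper bound.* It suffices to treat individual bounds. For $i\ne j$, maximize $\sum_kp_{ki}x_{kj}$ subject to $\sum_kp_{kj}x_{kj}\le\varepsilon_j$ by the greedy fractional knapsack algorithm. Use a fixed order of the items and fill the capacity completely. The resulting column is nondecreasing in $\varepsilon_j$. Let column $j$ of our rule be the average of these columns over all $i\ne j$.

Suppose that $H_i$ is the target. Each column $j\ne i$ contributes at least $1/(n-1)$ times as much discarded weight as it does in any feasible strategy. Column $i$ contributes $w_i\varepsilon_i$, which is the largest possible amount. Hence the exclusiveness is at least $u(\varepsilon)/(n-1)$.

*Lower bound.* Take the classes $\{H_0\}$ and $\{H_1,\dots,H_{n-1}\}$. For small $\delta>0$, put $a_r=\delta^{n-r}$ and $e_r=\delta^{4n-2r}$. For $r=1,\dots,n-1$ there are observations $A_r$ and $B_r$ with the following probabilities.

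| | under $H_0$ | under $H_r$ | under every other hypothesis |
|---|---|---|---|
| $A_r$ | $a_r$ | $e_r$ | $a_r$ |
| $B_r$ | $e_0$ | $a_r$ | $\delta^n$ |

One further observation takes the remaining mass, which is at least $1/2$ for small $\delta$.

At the error vector $(e_0,e_r)$ we may discard $H_r$ on $A_r$ and $H_0$ on $B_r$. Under every target, the expected discarded weight is then at least $a_r$. Thus $u(e_0,e_r)\ge a_r$.

By Proposition 2 it suffices to consider a local rule. It uses the same column for $H_0$ at all these vectors, and (1) gives $\sum_rx_{B_r,0}\le1$. Choose $r$ with $x_{B_r,0}\le1/(n-1)$. At $(e_0,e_r)$, the exclusiveness is at most $\sum_{k,j}p_{kr}x_{kj}$, and every entry satisfies $x_{kj}\le\min\{1,e_r/p_{kj}\}$. The term of $(B_r,H_0)$ is at most $a_r/(n-1)$. Every other term is at most $\delta a_r$:

- If $p_{kj}\ge\delta^n$, the term is at most $e_r/\delta^n=\delta^{2n-r}a_r$.
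- The term of $(B_t,H_0)$ with $t\ne r$ is at most $\delta^n=\delta^ra_r$.
- The term of $(A_t,H_t)$ is at most $a_t$ for $t<r$, at most $e_r$ for $t=r$, and at most $a_te_r/e_t=\delta^{t-r}a_r$ for $t>r$.

There are fewer than $2n^2$ terms. The exclusiveness is therefore at most $a_r\big(1/(n-1)+2n^2\delta\big)$, and we let $\delta\to0$. ∎

## 7. Can Good Monotone Rules Be Computed Quickly?

The rule in Theorem 9 needs only sorting. The rules in Theorem 4 come from a minimax argument, and we have no polynomial-time algorithm for them. The player's response to a given distribution of error vectors is explicit in the proof of Proposition 3. The obstacle is the adversary's response, which requires finding an error vector where a given rule is nearly worst relative to the optimum.

Two further questions remain. Theorem 8 does not give the leading constant for general classes. Also, our lower bounds use specially designed matrices, and they do not show that data such as torsion angle scatterplots have a high price of monotonicity. It would be useful to find checkable conditions on $P$ under which one table of $p$-values is within a constant factor of the optimum for all error vectors.
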